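# Consistent Gaussian Estimation Under Covariance-Shift Contamination in Time Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of learning a centered Gaussian $\mathcal N(0,\Sigma)$ on $\mathbb R^d$ when an $\alpha$-fraction of the samples are outliers, each drawn from a centered Gaussian with its own arbitrary covariance. Unlike mean-shift outliers, these may be narrower than the clean distribution. For every $\alpha<1$ and $\epsilon>0$, we learn $\mathcal N(0,\Sigma)$ to total variation distance $\epsilon$ in time $F(\alpha,\epsilon)(d\log\kappa)^{O(1)}$. The exponent is an absolute constant, $F$ grows very quickly, and $\kappa$ is a known bound on $\|\Sigma\|_2$ and $\|\Sigma^{-1}\|_2$. The output is one hypothesis if $\alpha<1/2$, and at most $(1-\alpha)^{-2}$ hypotheses in general. Thus the heavy components of a mixture of arbitrarily many centered Gaussians can be learned without separation. For relative spectral error and fixed $\alpha$, we use $d^8\,2^{O(1/\epsilon)}$ samples, and we show that $2^{\Omega(1/\epsilon)}$ are necessary.

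**Keywords:** covariance estimation, robustness, Gaussian mixtures, list-decodable learning

## 1. Introduction

Robust statistics asks how well a distribution can be estimated from contaminated data. Efficient high-dimensional estimators are now known for many such tasks (Diakonikolas et al., 2016; Lai et al., 2016; Diakonikolas and Kane, 2023). When the outliers are arbitrary, as in the model of Huber (1964), the error cannot tend to zero with the sample size. This leads to two questions: which restrictions on the outliers restore consistency, and when can consistency be achieved efficiently?

The best understood restriction is mean-shift contamination, where outliers are translates of the clean Gaussian. Univariate rates were found by Cai and Jin (2010) and Kotekal and Gao (2025). Diakonikolas et al. (2025) gave an efficient estimator for identity covariance. Diakonikolas et al. (2026) handled an unknown shared covariance in quasi-polynomial time, for a small constant contamination rate.

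In that model, every outlier is at least as spread out as a clean sample. It covers the inflated-variance outliers of Tukey (1960), since $\mathcal N(0,S)$ with $S\succeq\Sigma$ is a mixture of translates of $\mathcal N(0,\Sigma)$. It does not cover an outlier that is narrower in even one direction. On the other hand, Gaussian outliers with arbitrary means *and* covariances include point masses, which gives back Huber's model. We study the remaining case, in which the mean is shared and the covariance is free.

**Definition 1 (Covariance-Shift Contamination)** *A distribution $D$ is $\alpha$-covariance-shift corrupted with clean covariance $\Sigma$ if $D=\int\mathcal N(0,S)\,d\pi(S)$ for a probability measure $\pi$ on positive semidefinite matrices with $\pi(\{\Sigma\})\ge1-\alpha$.*

The outlier covariances may be singular, unbounded, and infinite in number. Write $\beta=1-\alpha$ and $k=\lfloor1/\beta\rfloor$. Up to $k$ matrices can qualify as the clean covariance, and $k=1$ exactly when $\alpha<1/2$. Our algorithms are given $\alpha$, $\epsilon$, and a number $\kappa\ge2$. Call $\Sigma$ *heavy* if $\pi(\{\Sigma\})\ge\beta$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.

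**Theorem 2 (Main Algorithmic Result)** *There are an absolute constant $C_0$ and a function $F$ such that the following holds for all $\alpha\in(0,1)$ and $\epsilon\in(0,1/2)$. An algorithm draws $F(\alpha,\epsilon)d^{C_0}$ samples from $D$, runs in time $F(\alpha,\epsilon)(d\log\kappa)^{C_0}$, and outputs at most $k^2$ matrices. With probability at least $2/3$, for every heavy $\Sigma$ some output $\widehat\Sigma$ satisfies*
$$\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_F\le\epsilon,\qquad\text{and hence}\qquad d_{\rm TV}(\mathcal N(0,\widehat\Sigma),\mathcal N(0,\Sigma))\le\epsilon .$$

The function $F$ given by the proof is a tower of exponentials. For spectral error, we obtain the optimal dependence of the sample size on $\epsilon$, up to the constant in the exponent.

**Theorem 3 (Spectral Error)** *Fix $\alpha\in(0,1)$. For $\epsilon\in(0,1/2)$, an algorithm draws $d^8\,2^{O(1/\epsilon)}$ samples, runs in time $2^{2^{\mathrm{poly}(1/\epsilon)}}(d\log\kappa)^{C_0}$, and outputs at most $k$ matrices. With probability at least $0.9$, for every heavy $\Sigma$ some output satisfies $e^{-\epsilon}\Sigma\preceq\widehat\Sigma\preceq e^{\epsilon}\Sigma$.*

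**Theorem 4 (Lower Bound)** *Fix $\alpha\in(0,1)$ and a list size. For small $\epsilon$, the guarantee of Theorem 3 requires $2^{\Omega(1/\epsilon)}$ samples, even when $d=1$ and $\kappa=2$.*

We know of no earlier consistent high-dimensional estimator for this model. A univariate detection problem with variance contamination was studied by Arias-Castro and Huang (2018).

The closest algorithmic result is that of Anderson et al. (2024). They cluster centered Gaussian mixtures in time $d^{O(1)}f(1/w_{\min})$, where $w_{\min}$ is the smallest weight and $f$ is triply exponential. They require every pair of components to be well separated, and tolerate an outlier fraction much smaller than $w_{\min}$. Theorem 2 needs no separation, and a weight bound only for the component being learned. Algorithms for general mixtures (Moitra and Valiant, 2010; Bakshi et al., 2022) also avoid separation, but their exponent of $d$ grows with the number of components.

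For arbitrary outliers, Ivkov and Kothari (2022) obtain a $\mathrm{poly}(1/\beta)$-factor spectral approximation in time $d^{\mathrm{poly}(1/\beta)}$. Statistical query lower bounds indicate that this cost is necessary (Diakonikolas et al., 2017, 2021). Time $\mathrm{poly}(d/\beta)$ suffices for a one-sided relative Frobenius error of $\mathrm{poly}(1/\beta)$ (Diakonikolas et al., 2023). Under covariance shifts, both the error floor and the growing exponent disappear.

### 1.1. Technical Overview

**Prior Techniques.** Diakonikolas et al. (2026) reweight the data, find a subspace on which a flattened fourth Hermite tensor is small, and certify that the error is small there. We follow this plan. For centered mixtures there is a natural certificate, also used by Anderson et al. (2024): relative to a guess $M$, the fourth Hermite moment in direction $v$ is $3\int(v^\top(S-M)v)^2d\pi$. No component can cancel another.

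However, outliers can make this moment large in every direction. The weights $e^{-c\|x\|^2}$ used for mean shifts favor narrow outliers over the clean component. A generic outlier filter truncates components, and a truncated Gaussian can have a negative fourth Hermite moment.

**Reweighting Whole Components.** We compute one polynomial $p\ge1$ such that weighting by $1/p$ bounds all low-degree Hermite tensors in Frobenius norm. By anti-concentration, $\log p$ fluctuates by $O(1)$ under *every* Gaussian. A slowly varying function of $\log p$ is therefore nearly constant on each component. Such a weight changes the mixing measure and almost nothing else, so the certificate survives. The dimension drops to a constant in one step, which leads to Theorem 3.

**From Spectral to Frobenius Error.** The remaining error lies along matrices $B$ with many tiny eigenvalues. With $\Delta_S=S-I$, the certificate in direction $B$ becomes
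$$\int\big(\langle B,\Delta_S\rangle^2+2\,\mathrm{tr}(B\Delta_SB\Delta_S)\big)\,d\pi .$$
For indefinite $B$ the second term can be negative, so cancellation returns. We first compute a positive semidefinite $\Theta$ that dominates the relevant part of the error. We then deconvolve the statistic $x^\top\Theta x$. This suppresses the components that could cause cancellation in the directions dominated by $\Theta$.

### 1.2. Open Problems

Can the running time in Theorem 3 be made singly exponential in $\mathrm{poly}(1/\epsilon)$? For total variation, we do not know the optimal dependence on $\epsilon$ of either the time or the sample size. We have also made no attempt to optimize the exponent of $d$.

## 2. Preliminaries

We write $\|\cdot\|_2,\|\cdot\|_F,\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $|B|=(B^2)^{1/2}$, and $\Pi_V$ for the orthogonal projector onto $V$. Expectation under $\mathcal N(0,S)$ is $\mathbb E_S$, and $\widehat{\mathbb E}$ is a sample average. On positive definite matrices we use the metric
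$$\mathrm{dist}(M,M')=\max_{v\ne0}\big|\log(v^\top Mv/v^\top M'v)\big|.$$
Put $\zeta=\beta-1/(k+1)>0$. The constants $c,C$, and those in $O(\cdot)$, may depend on $\alpha$; exponents of $d$ and $\log\kappa$ never do. We work with real arithmetic, including exact eigendecompositions and evaluation of explicit univariate functions.

Define Hermite tensors by $\exp(\langle t,x\rangle-t^\top Mt/2)=\sum_j\langle H_j^M(x),t^{\otimes j}\rangle/j!$. In particular $H_2^M=xx^\top-M$.

**Fact 5 (Janson, 1997; Carbery and Wright, 2001)** *Under any Gaussian, a polynomial $f$ of degree $m$ that is not almost surely zero satisfies $\|f\|_{L^4}\le3^{m/2}\|f\|_{L^2}$ and $\Pr[|f|\le t\|f\|_{L^2}]=O(mt^{1/m})$.*

**Fact 6** *If $\|\Sigma\|_2\le2$, $\|\Sigma-M\|_F\le R$ with $R\ge1$, and $j\le8$, then $\mathbb E_\Sigma\langle\mathcal T,H_j^M\rangle^2=O(R^8)\|\mathcal T\|_F^2$ for every tensor $\mathcal T$.*

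Indeed, the generating function expresses $H_j^M$ as a fixed linear combination of the tensors $\mathrm{Sym}((\Sigma-M)^{\otimes i}\otimes H^\Sigma_{j-2i})$, and $\mathbb E_\Sigma\langle\mathcal T,H_l^\Sigma\rangle^2\le l!\,\|\Sigma\|_2^l\|\mathcal T\|_F^2$.

**Fact 7 (List-Decodable Mean Estimation; Charikar et al., 2017; Diakonikolas et al., 2020)** *Suppose that a subset containing a $\beta/2$-fraction of some given points has second moment matrix at most $3I$ about a vector $\mu$. With probability $1-\tau$, a polynomial-time algorithm returns $O(\log(2/\tau))$ vectors, one of which is within distance $O(1)$ of $\mu$.*

For $T\ge1$, let $d\nu_T(\tau)=T^{-1}(1-|\tau|/T)_+\,d\tau$. The Fejér kernel satisfies
$$\psi_T(y):=\int e^{i\tau y}d\nu_T(\tau)=\Big(\frac{\sin(Ty/2)}{Ty/2}\Big)^2\in[0,1],\qquad 1-T^2y^2\le\psi_T(y)\le\frac4{T^2y^2}.$$

## 3. Gaussian Mixture Reweighting

The first lemma is a Frank–Wolfe computation of the kind used in optimal design.

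**Lemma 8 (Score Polynomial)** *Given $n$ points and their images under a polynomial map $\phi:\mathbb R^d\to\mathbb R^\ell$, one can find in time $\mathrm{poly}(n,\ell)$ a matrix $A\succeq I/\ell$ of trace $2$ such that $p=1+\phi^\top A\phi$ satisfies $\widehat{\mathbb E}[\phi\phi^\top/p]\preceq2I$.*

**Proof** Maintain $A=I/\ell+B$ with $B\succeq0$ and $\mathrm{tr}B=1$. Suppose that $\widehat{\mathbb E}[\langle u,\phi\rangle^2/p]>2$ for a unit vector $u$. Replace $B$ by $(1-t)B+tuu^\top$, where $t=1/(2\ell^2)$.

This multiplies $p$ by $1+tY$, where $Y=(\langle u,\phi\rangle^2-\phi^\top B\phi)/p$. We have $|Y|\le\ell$ and $\widehat{\mathbb E}Y>1$. So $\widehat{\mathbb E}\log p$ increases by at least $t-t^2\ell^2=1/(4\ell^2)$. Over all feasible $B$, this quantity varies by at most $\log(1+\ell)$. ∎

**Lemma 9 (Weights Respect Components)** *Let $p\ge1$ be a polynomial of degree at most $16$, let $L_0\ge1$, and let $\delta\in(0,1/2)$. Put $L=L_0e^{C/\delta}$. There are an explicit weight $w(x)\in[0,1]$, which is an average of indicators $\mathbf 1[p(x)\le t]$, and a function $\rho(S)\in[0,1]$ such that, for every $S\succeq0$:*

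1. *$w\le L/p$. Also, $\rho(S)=1$ if $\mathbb E_Sp\le L_0$, and $\rho(S)=0$ if $\mathbb E_Sp\ge L$.*
2. *$\mathbb E_S|w-\rho(S)|\le\delta$.*
3. *$\rho(S)\,\mathbb E_Sf^2\le2\,\mathbb E_S[wf^2]$ for every polynomial $f$ of degree at most $4$.*

**Proof** Let $\chi(t)$ be $(\delta/C)\log(L/t)$ clipped to $[0,1]$, and set $w=\chi(p)$. Set $\rho(S)=\chi(\mathbb E_Sp)$ when this is at least $\delta/2$, and $\rho(S)=0$ otherwise. Item 1 is immediate.

Let $Z=p/\mathbb E_Sp$. Markov's inequality gives $\Pr[Z>e^t]\le e^{-t}$, and Fact 5 gives $\Pr[Z<e^{-t}]=O(e^{-t/16})$. Hence $\|\log Z\|_{L^2}=O(1)$. For large $C$ it follows that
$$\|w-\chi(\mathbb E_Sp)\|_{L^2}\le\delta/324,$$
which proves item 2. If $\rho(S)>0$, Cauchy–Schwarz and Fact 5 give
$$\big|\mathbb E_S[(w-\rho(S))f^2]\big|\le(\delta/324)\cdot81\,\mathbb E_Sf^2\le\rho(S)\,\mathbb E_Sf^2/2 .$$
This proves item 3. ∎

We call $(w,\rho)$ a *$\delta$-reweighting* and write $d\pi_\rho=\rho\,d\pi$. The algorithm uses only $w$.

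The map $\phi$ will always be a concatenation of Hermite tensors $H_j^M$. If $\|\Sigma\|_2\le2$ and $\|\Sigma-M\|_F\le R$, then $\mathbb E_\Sigma p=O(R^8)$ by Fact 6. We always take $L_0$ above this bound, so that $\pi_\rho(\{\Sigma\})\ge\beta$. For any function $\omega$ with $|\omega|\le1$, Cauchy–Schwarz gives
$$\|\widehat{\mathbb E}[w\omega\phi]\|^2\le\sup_{\|u\|=1}\widehat{\mathbb E}[w\langle u,\phi\rangle^2]\le2L.\tag{1}$$

## 4. Subspace Identification and Spectral Estimation

Draw $x_1,\dots,x_n\sim D$ and independent $g_1,\dots,g_n\sim\mathcal N(0,I)$. Let $\eta_0=2^{-C/\epsilon}$ and $n=Cd^8/\eta_0^2$. With probability $0.99$, the following two conditions hold.

**(G1)** Every subset of $\mathbb R^{2d}$ defined by three polynomial inequalities of degree at most $8$ has empirical probability, over the pairs $(x_i,g_i)$, within $\eta_0$ of its true probability.

**(G2)** For each heavy $\Sigma$, at least $\beta n/2$ samples come from $\mathcal N(0,\Sigma)$. Over these samples, with $z_i=(\Sigma^{-1/2}x_i,g_i)$, the average of $\langle B,z_iz_i^\top-I\rangle^2$ is at most $3\|B\|_F^2$ for every $B$.

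The first holds because the class has VC dimension $O(d^8)$. The second follows from Chebyshev's inequality, applied to a matrix with $O(d^4)$ entries of variance $O(1/n)$.

A *view* of the data is $A(x+\sqrt\lambda\,g)$ for a matrix $A$ and $\lambda\ge0$. Its law is again a centered Gaussian mixture, with $S$ replaced by $A(S+\lambda I)A^\top$. Within a view we reuse the names $x,S,\Sigma,\pi$. Condition (G1) covers all views at once. In a view with $\Sigma\preceq I$, condition (G2) lets us apply Fact 7 to the points $x_ix_i^\top$ with $\mu=\Sigma$.

**Lemma 10 (Subspace Identification)** *Consider a view with $\Sigma\preceq I$. Suppose that we know $M$ with $0\preceq M\preceq I$ such that $\Delta=\Sigma-M$ has $\|\Delta\|_F\le R=O(1)$. Let $\xi\in(0,1)$ and $\delta=c\,\xi^{16}\ge\eta_0$. One can compute a subspace $V$, and for any unit vector $a$ a subspace $V_a$, each of dimension $e^{O(1/\delta)}$, such that*
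$$\|\Pi_{V^\perp}\Delta\Pi_{V^\perp}\|_2\le\xi,\qquad\|\Pi_{V_a^\perp}\Delta a\|\le\xi .$$

**Proof** Take a $\delta$-reweighting for $\phi=(H_2^M,H_4^M)$. Consider a function $f(x)=f_1(|\langle a,x\rangle|)f_2(|\langle v,x\rangle|)$, where $f_i$ has supremum norm and total variation $O(b_i)$. Write each $f_i$ as an integral of threshold functions. Then (G1) and Lemma 9(2) give
$$\Big|\widehat{\mathbb E}[wf]-\int\mathbb E_Sf\,d\pi_\rho\Big|=O(\delta b_1b_2).\tag{2}$$

*The diagonal block.* Flatten $\widehat{\mathbb E}[wH_4^M]$ into a $d^3\times d$ matrix. Let $V$ be spanned by its right singular vectors with singular value above $\delta$. By (1), $\dim V\le2L/\delta^2$.

Fix a unit vector $v\perp V$. Put $z=\langle v,x\rangle$, $s=v^\top Mv$, and
$$q(z)=\langle H_4^M,v^{\otimes4}\rangle=z^4-6sz^2+3s^2\ge-6 .$$
Then $\widehat{\mathbb E}[wq]\le\delta$. Let $f=\min(q,b)$ with $b=\delta^{-1/2}\ge160$, and let $\sigma^2=v^\top Sv$.

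- If $\sigma\le6$, then $\mathbb E_Sf\ge\mathbb E_Sq-\mathbb E_Sq^2/b=3(\sigma^2-s)^2-O(1/b)$.
- If $\sigma>6$, then $|z|\ge4$ with probability at least $1/2$, and $f\ge160$ on that event. So $\mathbb E_Sf\ge1$.

Applying (2), we obtain
$$\int\min\{1,(v^\top Sv-s)^2\}\,d\pi_\rho=O(\sqrt\delta).\tag{3}$$
The clean component contributes at least $\beta(v^\top\Delta v)^2$. This proves the first claim.

*The cross terms.* Let $G_a=\widehat{\mathbb E}[w\,e^{-\langle a,x\rangle^2/2}H_2^M]$. Let $V_a$ be spanned by $V$, by $Ma$, and by the eigenvectors of $G_a$ whose eigenvalues exceed $\delta$ in absolute value. Its dimension is again bounded by (1).

Fix a unit vector $v\perp V_a$, and note that $a^\top\Sigma v=a^\top\Delta v$. Now take $f=e^{-\langle a,x\rangle^2/2}(\min(z^2,b)-s)$ with $b=\delta^{-1/8}$. Since $z^4\le2q+30$,
$$\widehat{\mathbb E}[wf]\ge v^\top G_av-\widehat{\mathbb E}[wz^4]/b\ge-O(1/b).$$
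On the other hand, $f\le b$, and Gaussian integration gives
$$\mathbb E_Sf\le(1+a^\top Sa)^{-1/2}\Big(v^\top Sv-s-\frac{(a^\top Sv)^2}{1+a^\top Sa}\Big).$$
Keep the negative term only for $S=\Sigma$. By (3),
$$\int\mathbb E_Sf\,d\pi_\rho\le O(b\delta^{1/4})-\beta(a^\top\Delta v)^2/3 .$$
Hence (2) gives $(a^\top\Delta v)^2=O(\delta^{1/8})$, which proves the second claim. ∎

**Corollary 11** *In the setting of Lemma 10, let $\xi'=\Theta(\epsilon)$. One can list $2^{2^{\mathrm{poly}(1/\epsilon)}}$ symmetric matrices, one of which is within $16\xi'$ of $\Sigma$ in operator norm.*

**Proof** Let $m=\lceil R^2/\xi'^2\rceil$ and apply Lemma 10 with $\xi=\xi'/m$. The matrix $\Delta\Pi_V$ has at most $m$ singular values above $\xi'$. The corresponding right singular vectors $a_i\in V$ satisfy $\|\Delta\Pi_V-\sum_i\Delta a_ia_i^\top\|_2\le\xi'$.

Guess an approximation $a_i'$ of each $a_i$ from a $\xi$-net of the unit sphere of $V$. Then guess $b_i$ with $\|b_i-\Delta a_i'\|\le2\xi$ from a $\xi$-net of the unit ball of $V_{a_i'}$. For the right guesses, $X=\sum_ib_ia_i'^\top$ is within $5\xi'$ of $\Delta\Pi_V$. Since
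$$\Delta=\Delta\Pi_V+\Pi_V\Delta-\Pi_V\Delta\Pi_V+\Pi_{V^\perp}\Delta\Pi_{V^\perp},$$
it suffices to list the symmetric part of $M+X+X^\top-\Pi_VX$ for all guesses. ∎

The next lemma shortens the list by univariate tests. Its proof is in Appendix A.

**Lemma 12 (Pruning)** *Consider the view $x+\sqrt\lambda g$ with $\lambda>0$, and assume (G1). From any list of positive definite matrices, one can select at most $k$ in polynomial time, with the following guarantee. Every atom of mass at least $\beta$ that is within $\mathrm{dist}\le c\epsilon$ of the list is within $\mathrm{dist}\le\epsilon/2$ of the selection.*

**Proof of Theorem 3** Let $\lambda_t=\kappa2^{-t}$ and $\Sigma_t=\Sigma+\lambda_tI$. We maintain a list $\mathcal L_t$ of at most $k$ matrices that, for every heavy $\Sigma$, contains some $\Gamma$ with $\mathrm{dist}(\Gamma,\Sigma_t)\le1$. Initially $\mathcal L_0=\{\kappa I\}$.

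For each $\Gamma\in\mathcal L_t$, take the view $(3\Gamma)^{-1/2}(x+\sqrt{\lambda_{t+1}}g)$. For the right $\Gamma$, its clean covariance lies between $I/18$ and $I$. Apply Fact 7, and project the outputs onto the convex set $\{0\preceq M\preceq I\}$. One result is within Frobenius distance $O(1)$ of the clean covariance.

Apply Corollary 11 to every result, with $\xi'$ a small multiple of $\epsilon$. Undo the whitening, merge the lists, and discard matrices that are not positive definite. The merged list contains a matrix within distance $c\epsilon$ of $\Sigma_{t+1}$. Lemma 12 now gives $\mathcal L_{t+1}$, with error at most $\epsilon/2$.

After $O(\log(\kappa/\epsilon))$ rounds, $\lambda_t\le\epsilon/(2\kappa)$, so $\mathrm{dist}(\Sigma_t,\Sigma)\le\epsilon/2$. All rounds use the same sample. We take $\tau$ in Fact 7 small enough for a union bound over its calls. ∎

## 5. Frobenius Deviation Along Flat Directions

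In this section,
$$\Sigma=I+\Delta,\qquad\|\Delta\|_F\le R=O(1),\qquad\|\Delta\|_2\le\eta .$$
A *parameter* is a positive number determined by $\alpha$, $\epsilon$ and earlier parameters. It never depends on $d$, $\pi$ or $\eta$. The number $\eta$ is chosen last, and is sufficiently small in terms of all parameters. We write $o(1)$ for a quantity that tends to zero with $\eta$, uniformly in $d$ and $\pi$. The notation $O(\cdot)$ still hides dependence on $\alpha$ only. A symmetric matrix $B$ is *flat* if $\|B\|_F\le K$ and $\|B\|_2\le K\eta$ for some parameter $K$.

We use $\phi=(H_2^I,H_4^I,H_6^I,H_8^I)$, which has $\ell=O(d^8)$ coordinates. The entries of $\phi\phi^\top/p$ are bounded by $\ell$, and their level sets are given by polynomials of degree at most $16$. By the VC theorem, $d^{O(1)}$ samples ensure that $\mathbb E_D[\phi\phi^\top/p]\preceq3I$, simultaneously in all linear coordinate systems.

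So (1) holds for $\mathbb E_D$, with $3L$ in place of $2L$. For bounded $\omega$, fresh samples estimate $\mathbb E_D[w\omega]$ and $\mathbb E_D[w\omega\phi]$ to error $\eta$. We treat these expectations as known, since the errors are absorbed in $o(1)$.

Define
$$\Delta_S=S-I,\qquad Q_B(x)=x^\top Bx-\mathrm{tr}B,\qquad N_S(B,B')=\mathrm{tr}(B\Delta_SB'\Delta_S).$$
The form $N_S$ is bilinear, and $N_S(UU^\top,VV^\top)=\|U^\top\Delta_SV\|_F^2$. It is therefore nonnegative and monotone on positive semidefinite arguments. We have
$$\mathbb E_SQ_B^2=\langle B,\Delta_S\rangle^2+\mathrm{Var}_SQ_B,\qquad\mathrm{Var}_SQ_B=2\|B\|_F^2+2N_S(B,B)+4\langle B^2,\Delta_S\rangle.\tag{4}$$
Items 1 and 3 of Lemma 9 give
$$\int\mathbb E_SQ_B^2\,d\pi_\rho\le6L\|B\|_F^2.\tag{5}$$
If $B$ and $B'$ are flat, applying (5) to the symmetric part of $BB'$ shows that, for some parameter $K$,
$$\int\langle BB',\Delta_S\rangle^2d\pi_\rho\le K\eta^2.\tag{6}$$

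**Lemma 13 (Most Directions Look Gaussian)** *Let $\delta$ and $\Omega\ge1$ be parameters. Take a $\delta$-reweighting and an explicit real function $\omega$ with $|\omega|\le\Omega$. One can compute a parameter $\gamma$ and a space $W$ of symmetric matrices, with dimension bounded by a parameter, such that every flat $B$ with $\|B\|_F\le10R$ and $\|\Pi_WB\|_F\le\gamma$ satisfies:*

1. *$\int\mathbb E_SQ_B^4\,d\pi_\rho=O(1)$.*
2. *Both $\int\mathbb E_S[\omega Q_B]\,d\pi_\rho$ and $\int\mathbb E_S[\omega(Q_B^2-2\|B\|_F^2)]\,d\pi_\rho$ are $O(\Omega\sqrt\delta)$ in absolute value.*
3. *$\int(\langle B,\Delta_S\rangle^2+2N_S(B,B))\,d\pi_\rho\le O(\sqrt\delta)$.*

**Proof** Let $j\le4$. By the product formula for Hermite polynomials (Janson, 1997), $Q_B^j-\mathbb E_IQ_B^j$ is a fixed linear combination of terms
$$\Big(\prod_i\mathrm{tr}B^{m_i}\Big)\,\big\langle B^{l_1}\otimes\dots\otimes B^{l_s},H^I_{2s}\big\rangle,\qquad m_i\ge2,\quad l_i\ge1,\quad1\le s\le4 .$$
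The tensors $\mathbb E_D[wH^I_{2s}]$ and $\mathbb E_D[w\omega H^I_{2s}]$ have Frobenius norms bounded by a parameter. So a term with some $l_i\ge2$ has weighted expectation $o(1)$.

Every other term contracts one of these tensors with $B$. Regard each tensor as a linear map on symmetric matrices. Let $W$ be spanned by their right singular vectors with singular value above a small parameter. For small $\gamma$,
$$\big|\mathbb E_D[w\omega'(Q_B^j-\mathbb E_IQ_B^j)]\big|\le\delta\qquad\text{for }\omega'\in\{1,\omega\}\text{ and }j\le4.$$

Item 1 follows from the case $j=4$ and Lemma 9(3). For $f=\omega'(Q_B^j-\mathbb E_IQ_B^j)$ with $j\le2$, Cauchy–Schwarz and Lemma 9(2) give
$$\int\mathbb E_S|(w-\rho)f|\,d\pi\le\sqrt\delta\,\Big(\int\mathbb E_S[(w+\rho)f^2]\,d\pi\Big)^{1/2}=O(\|\omega'\|_\infty\sqrt\delta).$$
This proves item 2. Item 3 follows from the case $\omega'=1$, $j=2$, together with (4) and (6). ∎

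**Lemma 14 (Envelope)** *Let $\gamma$ be a parameter, and let $W$ be a space of symmetric matrices with dimension bounded by a parameter. One can compute a flat $\Theta$ with $0\preceq\Theta\preceq2\eta I$ and the following property. Put $P=|\Delta|^{1/2}$ and $J=\mathrm{sign}(\Delta)$. There is a decomposition $P=E+G$ such that, with $X=EJE^\top$ and $Y=GG^\top$:*

1. *$\pm X\preceq EE^\top\preceq\Theta$ and $Y\preceq2\eta I$.*
2. *$\|X\|_F,\|Y\|_F\le3\|\Delta\|_F$.*
3. *$\|\Pi_WY\|_F,\|\Pi_W(\Delta-X)\|_F\le\gamma$.*

**Proof** Let $\Theta_0=\sum_i|W_i|$ for an orthonormal basis $(W_i)$ of $W$, and let $\theta$ be a small parameter. For $t\in\{\eta,\eta/2,\eta/4,\dots\}$, let $\Pi_t$ be the spectral projector of $\Theta_0$ for $[\theta t,\infty)$. Set $\Theta=\sum_tt\,\Pi_t$. Then $\Theta\preceq2\eta I$ and $\Theta\preceq2\Theta_0/\theta$, so $\Theta$ is flat.

Let $\Delta_t$ be the spectral part of $\Delta$ whose eigenvalues have absolute value in $(t/2,t]$. Put
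$$E=\sum_t\Pi_t|\Delta_t|^{1/2},\qquad G=\sum_t(I-\Pi_t)|\Delta_t|^{1/2}.$$
The matrices $\Delta_t$ have orthogonal ranges. Hence $EE^\top=\sum_t\Pi_t|\Delta_t|\Pi_t$ and $Y=\sum_t(I-\Pi_t)|\Delta_t|(I-\Pi_t)$. This gives item 1.

In either sum, the $t$-th summand is positive semidefinite, with operator norm at most $t$ and trace at most $2\|\Delta_t\|_F^2/t$. The squared Frobenius norm of the sum is therefore at most
$$2\sum_t\sum_{t'\le t}t'\cdot2\|\Delta_t\|_F^2/t\le8\|\Delta\|_F^2 .$$
Since $\|X\|_F\le\|EE^\top\|_F$, item 2 follows.

Finally,
$$\big\||W_i|^{1/2}G\big\|_F^2\le\langle\Theta_0,Y\rangle\le\sum_t\theta t\,\mathrm{tr}|\Delta_t|\le2\theta R^2,\qquad\big\||W_i|^{1/2}P\big\|_F^2\le R .$$
We also have
$$\Delta-X=GJP+PJG^\top-GJG^\top.\tag{7}$$
By Cauchy–Schwarz, $\langle W_i,Y\rangle$ and $\langle W_i,\Delta-X\rangle$ are $O(\sqrt\theta)$. A small enough $\theta$ gives item 3. ∎

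Applying Lemma 14 twice makes the undominated part of $\Delta$ nearly orthogonal to $\Delta$.

**Proposition 15 (Undominated Directions)** *For every parameter $\xi$, one can compute a flat $\Theta$ with $0\preceq\Theta\preceq2\eta I$ such that some $X$ satisfies $\pm X\preceq\Theta$, $\|X\|_F\le3\|\Delta\|_F$, and $|\langle\Delta,\Delta-X\rangle|\le\xi$.*

**Proof** Take a $\delta_1$-reweighting, with measure $\pi_1$ and upper level $L_1$. Apply Lemma 13 with $\omega=1$ to get $W_1,\gamma_1$. Apply Lemma 14 to $(W_1,\gamma_1/2)$ to get $\Theta_1,Y_1$. The decomposition of $P$ gives
$$|\Delta|\preceq2\Theta_1+2Y_1.\tag{8}$$

Next take a $\delta_2$-reweighting with $L_0=L_1$. Its measure satisfies $\pi_2\ge\pi_1$, by Lemma 9(1). Apply Lemma 13 with $\omega=\arctan Q_{\Theta_1}$ to get $W_2,\gamma_2$. Apply Lemma 14 to $W_1+W_2+\mathrm{span}(\Theta_1)$, with a small $\gamma\le\min(\gamma_1/2,\gamma_2)$. This gives $\Theta,G,X,Y$. Put $B=\Delta-X$.

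Lemma 13(3) applies to $Y_1+Y$ at the first level and to $Y$ at the second. It yields
$$\int N_S(Y_1,Y)\,d\pi_1=O(\sqrt{\delta_1}),\qquad\int\big(\langle Y,\Delta_S\rangle^2+N_S(Y,Y)\big)d\pi_2=O(\sqrt{\delta_2}).\tag{9}$$
Combining the second bound with Lemma 13(2) gives $\int\mathrm{Cov}_S(\omega,Q_Y)\,d\pi_2\le O(\delta_2^{1/4})$.

To evaluate this covariance, write $x=S^{1/2}g$ and diagonalize $S^{1/2}\Theta_1S^{1/2}$, with eigenvalues $\lambda_j\ge0$. Let $y_j\ge0$ be the diagonal entries of $S^{1/2}YS^{1/2}$ in that basis. The off-diagonal entries contribute nothing, by sign symmetry. Integration by parts and Cauchy–Schwarz give
$$\mathrm{Cov}_S(\omega,Q_Y)=2\sum_jy_j\lambda_j\,\mathbb E\frac{g_j^2}{1+Q_{\Theta_1}^2}\ge\frac{\mathrm{tr}(\Theta_1SYS)}{1+\mathbb E_SQ_{\Theta_1}^2}\ge0,$$
where we used $(\mathbb E|g_j|)^2\ge1/2$. Moreover,
$$N_S(\Theta_1,Y)\le2\,\mathrm{tr}(\Theta_1SYS)+2\langle\Theta_1,Y\rangle,\qquad\langle\Theta_1,Y\rangle\le\gamma\|\Theta_1\|_F .$$

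By (4)–(6), there is a parameter $\Lambda\ge1$, independent of $\delta_2$ and $\gamma$, such that $\mathbb E_SQ_{\Theta_1}^2\le\Lambda$ and $N_S(|\Delta|,|\Delta|)\le\Lambda$ outside a set of $\pi_1$-measure $\delta_1$. Now choose $\delta_2$, and then $\gamma$, sufficiently small. Markov's inequality, the preceding bounds and (8) show that, outside a set of $\pi_1$-measure $O(\delta_1^{1/4})$,
$$N_S(|\Delta|,|\Delta|)\le\Lambda,\qquad N_S(Y,Y)\le\delta_1/\Lambda,\qquad N_S(|\Delta|,Y)=O(\delta_1^{1/4}).\tag{10}$$

Expand $N_S(B,B)$ using (7). Each of the nine terms has absolute value at most
$$\|V_1^\top\Delta_SU_2\|_F\,\|V_2^\top\Delta_SU_1\|_F,\qquad(U_i,V_i)\in\{(G,P),(P,G),(G,G)\}.$$
If one factor contains $P$ twice, the other contains $G$ twice. So (10) implies $|N_S(B,B)|=O(\delta_1^{1/4})$.

On the exceptional set, (4) gives $N_S(B,B)\ge-\|B\|_F^2-2\langle B^2,\Delta_S\rangle$. Using (6), we conclude that $\int N_S(B,B)\,d\pi_1\ge-O(\delta_1^{1/4})$. Lemma 13(3), applied to $B$ at the first level, now gives $\beta\langle B,\Delta\rangle^2=O(\delta_1^{1/4})$. Take $\delta_1=c\,\xi^8$. ∎

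We turn to dominated directions. For a flat $\Theta\succeq0$, define
$$e_\tau(x)=\exp\big(i\tau Q_\Theta(x)+\tau^2\|\Theta\|_F^2\big),\qquad\omega_a(x)=\int e^{-i\tau a}e_\tau(x)\,d\nu_T(\tau).$$
The function $\omega_a$ is real and bounded by $\exp(T^2\|\Theta\|_F^2)$. The following calculation is proved in Appendix B. It makes no assumption about the clean component.

**Lemma 16 (Deconvolution)** *Let $T$ be a parameter, and let $B=\Theta^{1/2}U\Theta^{1/2}$ with $U$ symmetric and $\|U\|_2\le1$. Put*
$$A=\Theta^{1/2}\Delta_S\Theta^{1/2},\qquad r=A(I-2i\tau A)^{-1},\qquad h(\tau)=\mathbb E_{u\sim\mathcal N(0,\Theta)}e^{i\tau u^\top\Delta_Su}.$$
*For $S$ outside a set of $\pi_\rho$-measure $o(1)$, uniformly in $|\tau|\le T$:*

1. *$\mathbb E_Se_\tau=h(\tau)+o(1)$.*
2. *$\mathbb E_S[e_\tau(Q_B^2-2\|B\|_F^2)]=h(\tau)\big[(\mathrm{tr}(Ur)+2i\tau\langle B,\Theta\rangle)^2+2\,\mathrm{tr}(UrUr)\big]+o(1)$.*
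3. *In an eigenbasis of $A$, with eigenvalues $\lambda_j$, we have $\sum_{|\lambda_j|>1}(\lambda_jU_{jj})^2\le\mathbb E_SQ_B^2+o(1)$.*

**Proposition 17 (Dominated Directions)** *Given a flat $\Theta\succeq0$ and a parameter $\xi$, one can compute a parameter $\gamma$ and a space $W$, with dimension bounded by a parameter, such that*
$$\pm B\preceq\Theta,\quad\|B\|_F\le10R,\quad\|\Pi_WB\|_F\le\gamma\quad\Longrightarrow\quad|\langle B,\Delta\rangle|\le\xi .$$

**Proof** Let $K$ be a parameter bounding $\|\Theta\|_F$. Choose a large $T\ge e^{2K^2}$, and then $\delta$ with $e^{T^2K^2}\sqrt\delta\le1/T$. Apply Lemma 13 to $\omega_a$, for every $a$ in a grid of spacing $1/(2T)$ on $[-RK,RK]$. Let $W$ be spanned by the resulting spaces and by $\Theta$. Take $\gamma$ below all the resulting tolerances, and small enough that $2T|\langle B,\Theta\rangle|\le1/T$.

Since $\pm B\preceq\Theta$, the matrix $B$ has the form required by Lemma 16. Fix $S$ outside the exceptional set of that lemma. Write $f(\tau)$ for the left side of its item 2, and put
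$$b=\langle B,\Delta_S\rangle=\mathrm{tr}(UA),\qquad m=1+\mathbb E_SQ_B^2,\qquad z_j=\frac{4\tau^2\lambda_j^2}{1+4\tau^2\lambda_j^2},\qquad Z=\sum_jz_j .$$
Since $|h|=\prod_j(1+4\tau^2\lambda_j^2)^{-1/4}$, we have $|h|\le e^{-Z/4}$ and $|h|\le(|\tau|\,\|A\|_F)^{-1/2}$. Hence
$$|h|\,(1+Z)^2=O\big((|\tau|\,\|A\|_F)^{-1/4}\big).\tag{11}$$
The eigenvalues $r_j$ of $r$ satisfy $|r_j-\lambda_j|=|\lambda_j|\sqrt{z_j}$ and $|r_j|=\sqrt{z_j}/(2|\tau|)\le|\lambda_j|$.

*Case $\|A\|_F\le1$.* Here $|\mathrm{tr}(Ur)-b|\le\|A\|_F\sqrt Z$ and $|\mathrm{tr}(UrUr)|\le\|A\|_F^2$. By (11),
$$f(\tau)=b^2h(\tau)+O\big(m(|\tau|^{-1/4}+1/T)\big).$$
Integrating against $e^{-i\tau a}d\nu_T$ gives
$$\mathbb E_S[\omega_a(Q_B^2-2\|B\|_F^2)]=b^2\,\mathbb E_u\psi_T(u^\top\Delta_Su-a)+O(mT^{-1/4}).\tag{12}$$
The main term is nonnegative.

*Case $\|A\|_F>1$.* For $|\tau|\le1$, the definition of $f$ gives $|f(\tau)|=O(me^{K^2})$. This range has $\nu_T$-measure at most $2/T$.

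Now let $|\tau|\ge1$. The eigenvalues with $|\lambda_j|\le1$ satisfy $|r_j-\lambda_j|\le2z_j$. There are at most $2Z$ other eigenvalues, and each has $|r_j|\le1/2$. By Lemma 16(3) and Cauchy–Schwarz,
$$|\mathrm{tr}(Ur)|\le|b|+\sum_{|\lambda_j|>1}|\lambda_jU_{jj}|+3Z=O\big((1+Z)\sqrt m\big).$$
Also $|\mathrm{tr}(UrUr)|\le Z$. So (11) gives $|f(\tau)|=O(m|\tau|^{-1/4})$. In this case the left side of (12) is therefore $O(mT^{-1/4})$.

*Conclusion.* Exceptional components contribute $o(1)$ in total, by Lemma 13(1) and Cauchy–Schwarz. The same item gives $\int m\,d\pi_\rho=O(1)$.

The clean component has mass at least $\beta$, so it is not exceptional. It has $\|A\|_F\le K\eta$, so $u^\top\Delta u=\langle\Theta,\Delta\rangle+o(1)$ in $L^2$. For the grid point $a$ nearest to $\langle\Theta,\Delta\rangle$, its main term in (12) is at least $\langle B,\Delta\rangle^2/2$. Lemma 13(2) now gives $\beta\langle B,\Delta\rangle^2=O(T^{-1/4})$. This suffices for large $T$. ∎

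## 6. Proof of Main Theorem

**Initialization.** Run Theorem 3 with accuracy $\eta/10$. Treat each of its at most $k$ outputs separately, and whiten by it. For the right output, $\|\Sigma-I\|_2\le\eta/5$. Apply Fact 7 to the points $x_ix_i^\top/2$, double the results, and project them onto $\{M:\|M-I\|_2\le\eta/5\}$. One of these $O(1)$ matrices is within Frobenius distance $O(1)$ of $\Sigma$. Whitening by it gives the setting of Section 5.

**Improving a candidate.** Let $\epsilon'\le\epsilon/4$ be a parameter fixed below, and suppose that $\|\Delta\|_F\ge\epsilon'$. Guess $s\in\{R,R/2,\dots\}$ with $\|\Delta\|_F\le s\le2\|\Delta\|_F$. Take $\Theta$ and $X$ from Proposition 15, and take $W,\gamma$ from Proposition 17 applied to $2\Theta$. In both, use $\xi=\epsilon'^2/4$.

The unknown $X$ lies in the known convex set
$$\mathcal K=\{X':\pm X'\preceq\Theta,\ \|X'\|_F\le3s\}.$$
Take a $(\gamma/3)$-net of the ball of radius $3s$ in $W$. For each net point, use convex programming to find $X'\in\mathcal K$ whose projection onto $W$ is nearest to it, up to error $\gamma/3$. For some net point, $\|\Pi_W(X-X')\|_F\le\gamma$. The two propositions then give
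$$\langle\Delta,X'\rangle\ge\|\Delta\|_F^2-2\xi\ge\|\Delta\|_F^2/2 .$$
Since $\|X'\|_F\le6\|\Delta\|_F$, it follows that
$$\|\Delta-X'/72\|_F^2\le(1-1/144)\|\Delta\|_F^2 .$$

Whiten by $I+X'/72$. The Frobenius error shrinks by a constant factor, and the operator error is at most $2\eta$. Repeat $O(\log(R/\epsilon'))$ times, following every guess and keeping all intermediate candidates.

In the coordinates given by the output of Theorem 3, all candidates $M$ satisfy $\|M-I\|_2\le K\eta$ for a parameter $K$. Their number is bounded by a parameter, and one of them satisfies $\|M-\Sigma\|_F\le2\epsilon'$.

**Pruning.** Greedily choose a maximal subset of the candidates that is $(\epsilon/4)$-separated in Frobenius norm. If it has at most $k$ elements, output it. Otherwise take $k+1$ of them, $M_0,\dots,M_k$, discard at least one as follows, and repeat.

For $i<j$, let $Z_{ij}$ be whichever of the positive and negative parts of $M_i-M_j$ has larger Frobenius norm, normalized to norm one. It is flat and positive semidefinite, and $|\langle Z_{ij},M_i-M_j\rangle|\ge\epsilon/8$. Consider $\Theta=\sum t_{ij}Z_{ij}$, with coefficients in a sufficiently fine grid of $O(1)$ points in $[0,1]$. A union bound over the pairs shows that some choice has
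$$|\langle\Theta,M_i-M_j\rangle|\ge c\epsilon\qquad\text{for all }i\ne j.$$
Fix such a choice, and put $T=C/\epsilon$.

To score $M_i$, whiten by $M_i$ and replace $\Theta$ by $M_i^{1/2}\Theta M_i^{1/2}$. Take a $\delta$-reweighting $(w,\rho_i)$ with $\delta\|\omega_0\|_\infty\le\zeta/10$, and compute $\mathbb E_D[w\omega_0]$. By Lemmas 9(2) and 16(1), the result is within $\zeta/5$ of
$$s_i=\int\mathbb E_{u\sim\mathcal N(0,\Theta)}\,\psi_T\big(u^\top(S-M_i)u\big)\,\rho_i(S)\,d\pi(S).$$

We have $u^\top(M_i-M_j)u=\langle\Theta,M_i-M_j\rangle+o(1)$ in $L^2$. So with probability $1-o(1)$, the $k+1$ arguments of $\psi_T$ are $(c\epsilon/2)$-separated. For large $C$ this gives $\sum_is_i\le1+\zeta/4$. Hence some $s_i\le\beta-3\zeta/4$.

If instead $\|M_i-\Sigma\|_F\le2\epsilon'$, then $\rho_i(\Sigma)=1$ and
$$s_i\ge\beta\big(1-O(T^2\epsilon'^2)\big)\ge\beta-\zeta/4,$$
provided that $\epsilon'$ is a small enough multiple of $\epsilon$. We discard the candidates with estimated score below $\beta-\zeta/2$. This removes at least one candidate, and never one within $2\epsilon'$ of a heavy $\Sigma$.

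**Accuracy and complexity.** Some output is within $\epsilon/4+2\epsilon'\le3\epsilon/4$ of $\Sigma$ in Frobenius norm. Since $\|\Sigma-I\|_2=o(1)$, its relative Frobenius error is at most $\epsilon$. This error is unchanged when we undo the whitening. Pinsker's inequality gives the total variation bound.

There are at most $k^2$ outputs. All parameters, and finally $\eta$, depend only on $\alpha$ and $\epsilon$. After the call to Theorem 3, the number of estimates and convex programs is bounded by a parameter. Each costs $d^{O(1)}$ times a function of $\alpha$ and $\epsilon$. A union bound over these steps and over the at most $k$ heavy matrices proves Theorem 2. ∎

## Appendix A. Omitted Proof for Section 4

We use classical Fourier deconvolution (see Zhang, 1990) on a logarithmic scale. For $g\sim\mathcal N(0,1)$, let
$$\mathfrak m(\tau)=\mathbb E|g|^{2i\tau}=2^{i\tau}\,\frac{\Gamma(1/2+i\tau)}{\Gamma(1/2)} .$$
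The reflection formula gives $e^{-2|\tau|}\le|\mathfrak m(\tau)|\le2e^{-|\tau|}$. Also, $|\mathfrak m'|\le\mathbb E|\log g^2|=O(1)$.

**Proof of Lemma 12** *A univariate test.* Let $f(y)=\int e^{i\tau y}\mathfrak m(\tau)^{-1}d\nu_T(\tau)$. For $S\succ0$, $u\ne0$ and $s>0$,
$$\mathbb E_Sf\big(\log(\langle u,x\rangle^2/s)\big)=\psi_T\big(\log(u^\top Su/s)\big).$$
The Fourier transform of $f'$ is supported on $[-T,T]$. Its supremum norm and Lipschitz constant are $e^{O(T)}$. By Plancherel and Cauchy–Schwarz,
$$\|f'\|_{L^1}=O\big(\|(1+|y|)f'\|_{L^2}\big)=e^{O(T)} .$$
So under (G1), the sample average estimates $\int\psi_T(\log(u^\top Su/s))\,d\pi$ to error $\eta_0e^{O(T)}$, for all $u$ and $s$. We will take $T=O(1/\epsilon)$, so this error is at most $\zeta/5$.

*Discarding a candidate.* Suppose that $M_0,\dots,M_k$ have pairwise distances above $\epsilon/2$. Choose vectors $v_{ij}=v_{ji}$ witnessing these distances. The sets
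$$\mathcal E_i=\Big\{S:\Big|\frac{v_{ij}^\top Sv_{ij}}{v_{ij}^\top M_iv_{ij}}-1\Big|\le\frac\epsilon5\text{ for all }j\ne i\Big\}$$
are disjoint. Hence $\pi(\mathcal E_i)\le\beta-\zeta$ for some $i$.

To score $M_i$, rescale the vectors so that $v_{ij}^\top M_iv_{ij}=1$. Let $u=\sum_{j\ne i}t_jv_{ij}$, with $t$ uniform on $\{1/m,2/m,\dots,1\}^k$. The score is
$$\int\mathbb E_t\,\psi_T\big(\log(u^\top Su/u^\top M_iu)\big)\,d\pi(S),$$
where a term with $u=0$ counts as $1$.

Suppose that $S\notin\mathcal E_i$. Then for some $j$, the coefficient of $t_j^2$ in $u^\top(S-M_i)u$ exceeds $\epsilon/5$ in absolute value. Fix the other coordinates and a small $\theta>0$. The values of $t_j$ with $|u^\top(S-M_i)u|\le\theta\epsilon$ form at most two intervals, of total length $O(\sqrt\theta)$. For all other values, the logarithm has absolute value at least $\theta\epsilon/(2k^2)$, because $u^\top M_iu\le k^2$. The inner expectation is therefore
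$$O\big(\sqrt\theta+1/m+(T\theta\epsilon)^{-2}\big).$$
This is at most $\zeta/4$ for suitable constants $\theta,m$ and a suitable $T=O(1/\epsilon)$.

Thus some score is at most $\beta-3\zeta/4$. A candidate within distance $c\epsilon$ of an atom of mass at least $\beta$ has score at least $\beta(1-T^2c^2\epsilon^2)\ge\beta-\zeta/4$. We discard the candidates with estimated score below $\beta-\zeta/2$.

Repeat until a greedily chosen maximal $(\epsilon/2)$-separated subset has at most $k$ elements, and output that subset. Its error is at most $\epsilon/2+c\epsilon\le\epsilon$. Running this procedure with $\epsilon/2$ in place of $\epsilon$ proves the lemma. ∎

## Appendix B. Omitted Proof for Section 5

**Proof of Lemma 16** Note that $\|A\|_F^2=N_S(\Theta,\Theta)$. By (4)–(6) and Markov's inequality, outside a set of $\pi_\rho$-measure $o(1)$ we have
$$\|A\|_F,\ \mathbb E_SQ_B^2\le\log(1/\eta),\qquad|\langle\Theta^2,\Delta_S\rangle|,\ |\langle B\Theta,\Delta_S\rangle|,\ |\langle B^2,\Delta_S\rangle|\le\sqrt\eta .$$
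Fix such an $S$. Every error below is at most a parameter times $\sqrt\eta\,\mathrm{polylog}(1/\eta)$.

The vector $y=\Theta^{1/2}x$ has covariance $\Xi=\Theta+A$. We have $Q_\Theta=\|y\|^2-\mathrm{tr}\Theta$ and $Q_B=y^\top Uy-\mathrm{tr}(U\Theta)$. Put $\tilde r=\Xi(I-2i\tau\Xi)^{-1}$ and $\chi(\tau)=\mathbb E_Se^{i\tau Q_\Theta}$. Gaussian integration gives
$$\chi'/\chi=i\,\mathrm{tr}(\tilde r-\Theta),\qquad h'/h=i\,\mathrm{tr}\,r,$$
$$\mathbb E_S[e^{i\tau Q_\Theta}Q_B^2]=\chi(\tau)\big[(\mathrm{tr}\,U(\tilde r-\Theta))^2+2\,\mathrm{tr}(U\tilde rU\tilde r)\big].\tag{13}$$

We compare $\tilde r$ with $r$ through the identity
$$\frac z{1-2i\tau z}=z+2i\tau z^2-\frac{4\tau^2z^3}{1-2i\tau z}.$$
The resolvents $(I-2i\tau\Xi)^{-1}$ and $(I-2i\tau A)^{-1}$ have operator norm at most $1$, and differ by at most $2T\|\Theta\|_2$. Moreover,
$$\|\Xi^3-A^3\|_*\le7\|\Theta\|_2(\|\Theta\|_F+\|A\|_F)^2,\qquad\|A^3\|_*\le\|A\|_F^3 .$$
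It follows that, in nuclear norm,
$$\tilde r-\Theta=r+2i\tau(\Theta^2+\Theta A+A\Theta)+o(1).\tag{14}$$

Take the trace of (14), using $\mathrm{tr}(\Theta A)=\langle\Theta^2,\Delta_S\rangle$, and integrate in $\tau$. This gives $\chi(\tau)=e^{-\tau^2\|\Theta\|_F^2}h(\tau)(1+o(1))$, which is item 1.

Next, $\mathrm{tr}(U\Theta^2)=\langle B,\Theta\rangle$ and $\mathrm{tr}(U\Theta A)=\langle B\Theta,\Delta_S\rangle$. So (14) gives
$$\mathrm{tr}\,U(\tilde r-\Theta)=\mathrm{tr}(Ur)+2i\tau\langle B,\Theta\rangle+o(1).$$
In Frobenius norm, (14) reads $\tilde r=\Theta+r+o(1)$. We have $\mathrm{tr}(U\Theta U\Theta)=\|B\|_F^2$. Since $\|r-A\|_*\le2T\|A\|_F^2$, we also have
$$\mathrm{tr}(U\Theta Ur)=\langle B^2,\Delta_S\rangle+o(1)=o(1).$$
Hence $\mathrm{tr}(U\tilde rU\tilde r)=\|B\|_F^2+\mathrm{tr}(UrUr)+o(1)$. Substituting in (13) proves item 2.

Finally, $A\succeq-\Theta$, so $|\lambda_j|>1$ implies $\lambda_j>1$. For the corresponding unit eigenvector $v_j$,
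$$\|(\Xi^{1/2}-\sqrt{\lambda_j})v_j\|=\|(\Xi^{1/2}+\sqrt{\lambda_j})^{-1}\Theta v_j\|\le\|\Theta\|_2 .$$
Thus $\lambda_jU_{jj}=v_j^\top\Xi^{1/2}U\Xi^{1/2}v_j+o(1)$. There are at most $\|A\|_F^2$ such indices, and $2\|\Xi^{1/2}U\Xi^{1/2}\|_F^2=\mathrm{Var}_SQ_B$. This proves item 3. ∎

## Appendix C. Sample Complexity Lower Bound

We adapt to the logarithmic scale the Fourier-matching method used for mean shifts by Cai and Jin (2010) and Kotekal and Gao (2025).

**Proof of Theorem 4** Let the list size be $\ell$. Constants here may depend on $\alpha$ and $\ell$. Put $y_j=3\epsilon j$ for $j=1,\dots,2\ell$.

Choose a real Schwartz function $K$ whose Fourier transform equals $1$ on $[-1,1]$. Let $f_j(y)=TK(T(y-y_j))$ and $f^*=\max_jf_j$. The number $\mu=\int(f^*-f_j)$ does not depend on $j$, and
$$\mu\le\sum_i\|f_i-f_j\|_{L^1}=O(T\epsilon).$$
Take $T=c/\epsilon$, so that $\beta\mu\le\alpha$. Define probability measures on the log-variance by
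$$\pi_j=\beta\,\delta_{y_j}+\beta(f^*-f_j)\,dy+(\alpha-\beta\mu)\,\delta_0 .$$
Each gives a distribution $D_j$ as in Definition 1, with clean variance $e^{y_j}\in[1,2]$.

The Fourier transforms of the $\pi_j$ agree on $[-T,T]$. Under $D_j$, the variable $\log x^2$ has characteristic function $\widehat\pi_j\,\mathfrak m$. So its densities for different $j$ differ pointwise by $O(e^{-T})$. Also, $\mathbb E_{D_j}|\log x^2|=O(1)$. Splitting at $|\log x^2|=e^{T/2}$ and using the symmetry of $x$ gives
$$d_{\rm TV}(D_i,D_j)=O(e^{-T/2}).$$

A list of size $\ell$ is correct for at most half of the indices $j$. With $n$ samples, the success probability averaged over $j$ is therefore at most $1/2+O(ne^{-T/2})$. Success probability $0.9$ requires $n=2^{\Omega(1/\epsilon)}$. ∎
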